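# A Short Proof of the Soft Quality-Diversity Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The Soft QD Score evaluates a population by integrating a maximum of weighted Gaussians over the behavior space. Hedayatian & Nikolaidis (2025) bound it from below by the total quality minus a pairwise repulsion, and their algorithm SQUAD maximizes this bound. Their derivation uses the maximum-minimums identity, Bonferroni inequalities, and a relaxation of pairwise minimums. We prove the same theorem, with the same constants, from one line of algebra and one Gaussian integral. The proof also bypasses the reduction to two-class problems in the classical union-Bhattacharyya bound, of which we observe the theorem to be a special case. The slack in our inequality is explicit. From it we recover the original estimate of the approximation error, with one term halved and the constant in the other corrected. Convergence to the QD Score follows as well, with an exponential rate.

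## 1 Introduction

Many objectives in machine learning are too costly to optimize directly and are replaced by lower bounds. Quality-diversity (QD) optimization (Pugh et al., 2016), which looks for many good solutions with different behaviors, offers a recent example. In the Soft QD formulation of Hedayatian & Nikolaidis (2025), every solution lights up its surroundings in the behavior space, and every point is credited with the brightest light that reaches it. To illustrate, picture several lamps in a room. Adding up their outputs overstates the score, because at each point all lamps but one should be ignored. The main theorem of Soft QD (Theorem 2 in that paper) says that one explicit penalty for each pair of lamps covers the excess.

The existing routes to this theorem pass through an intermediate quantity, the overlap between two lights. The original proof reaches it by expanding the maximum over all subsets of the population and truncating. The classical argument from hypothesis testing reaches it by splitting a multi-class problem into two-class problems. Both then need a second estimate to turn overlaps into penalties.

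We show that the overlaps can be skipped. Each quality and each penalty is the integral of a product of two square roots of lights, and these products can be compared directly by singling out the largest factor.

This paper makes three contributions: 1. We give a two-step proof of the lower bound. 2. We obtain its error estimate and the small-bandwidth limit from the same two steps. 3. We identify the bound with a classical inequality for the Bayes error and compare the proofs.

## 2 Background

A *population* $\boldsymbol\theta=\{\theta_1,\dots,\theta_N\}$ has *qualities* $f_n\geqslant0$ and *behavior descriptors* $\mathbf b_n\in\mathbb R^d$. Non-negative qualities are also assumed by Hedayatian & Nikolaidis (2025, Appendix A.1). Fix a width $\sigma>0$ and write

$$
K(\mathbf x)=\exp\left(-\frac{\|\mathbf x\|^2}{2\sigma^2}\right),\qquad Z=\int K=(2\pi\sigma^2)^{d/2},\qquad r_{ij}=\|\mathbf b_i-\mathbf b_j\|.
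$$

All integrals are over $\mathbb R^d$. The *behavior value* and the *Soft QD Score* are

$$
v_{\boldsymbol\theta}(\mathbf b)=\max_{1\leqslant n\leqslant N}f_nK(\mathbf b-\mathbf b_n),\qquad S(\boldsymbol\theta)=\int v_{\boldsymbol\theta}(\mathbf b)\,\mathrm d\mathbf b .
$$

The traditional *QD Score* divides the behavior space into cells and adds up the best quality in each occupied cell. It equals $\sum_nf_n$ when no two solutions share a cell.

## 3 Soft QD Through Amplitudes

We call the square root of a solution's light its **amplitude**, and we denote the **penalty** of a pair by $w_{ij}$:

$$
u_n(\mathbf b)=\sqrt{f_n}\exp\left(-\frac{\|\mathbf b-\mathbf b_n\|^2}{4\sigma^2}\right),\qquad
w_{ij}=\sqrt{f_if_j}\exp\left(-\frac{r_{ij}^2}{8\sigma^2}\right).
$$

Thus $v_{\boldsymbol\theta}=\max_nu_n^2$ and $w_{nn}=f_n$. The main theorem reads as follows.

**Theorem 1** (Hedayatian & Nikolaidis, 2025). *Every population satisfies*

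$$
S(\boldsymbol\theta)\;\geqslant\;\tilde S(\boldsymbol\theta):=Z\Big[\sum_{n}f_n-\sum_{i<j}w_{ij}\Big].
$$

Appendix A.1 contains the proof. It has two steps:

- An **algebraic step**. If $u_m$ is the largest amplitude at a point, then $\sum_nu_n^2\leqslant u_m\sum_nu_n\leqslant u_m^2+\sum_{i<j}u_iu_j$ there.
- An **integration step**. The product $u_iu_j$ is a translate of $K$ scaled by $w_{ij}$, so its integral is $Zw_{ij}$.

Intuitively, every light that is outshone at a point is paid for by its pair with the brightest light.

## 4 Accuracy of the Bound

Hedayatian & Nikolaidis also present $\tilde S$ as an approximation of $S$ and estimate the difference. Keeping the terms that the algebraic step discards gives such an estimate directly.

**Theorem 2.** *Define*

$$
\begin{aligned}
E_1&=Z\sum_{i<j<k}(f_if_jf_k)^{1/3}\exp\left(-\frac{r_{ij}^2+r_{jk}^2+r_{ik}^2}{18\sigma^2}\right),\\
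E_2&=Z\sum_{i<j}\left(|f_i-f_j|+\min(f_i,f_j)\frac{r_{ij}}{\sigma}\right).
\end{aligned}
$$

*Then*

$$
0\leqslant S(\boldsymbol\theta)-\tilde S(\boldsymbol\theta)\leqslant\min\Big\{Z\sum_{i<j}w_{ij},\;E_1+\tfrac12E_2\Big\}.
$$

We prove this in Appendix A.2.

**Relation to the original estimate.** The original bound is $E_1+E_2$, except that the prefactor of $E_1$ is printed as $(2\pi\sigma^2/3)^{d/2}$. That prefactor is too small. For three solutions of quality $1$ with a common descriptor, $S=Z$ and $\tilde S=E_2=0$, so no prefactor below $Z$ is valid. This slip does not affect their lower bound. Theorem 2 corrects it and halves $E_2$. It also adds the bound $Z\sum_{i<j} w_{ij}$, which tends to zero as the solutions move apart, whereas $E_2$ grows.

**Other properties of the score.** The remaining theorem of Hedayatian & Nikolaidis states that $S$ is monotone and submodular, and that $S/Z$ tends to the QD Score as $\sigma\to0$. They prove the limit separately, by concentrating Gaussian mass in disjoint balls. Appendix B proves all three properties and obtains the limit at once from Theorem 1.

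## 5 Comparison with Existing Proofs

The original proof is the only one we know in the QD literature. A shorter route is available from hypothesis testing, so we compare with that as well.

Suppose that $F=\sum_nf_n>0$, and consider $N$ classes with priors $p_n=f_n/F$ and distributions $\mathcal N(\mathbf b_n,\sigma^2\mathbf I)$. Their Bayes error is $P_e=1-S/(ZF)$. Theorem 1 is therefore equivalent to

$$
P_e\leqslant\sum_{i<j}\sqrt{p_ip_j}\,\exp\left(-\frac{r_{ij}^2}{8\sigma^2}\right),
$$

which is the union-Bhattacharyya bound for these classes. The standard proof first bounds $P_e$ by a sum of two-class errors, which are the overlaps $\int\min(u_i^2,u_j^2)$ divided by $ZF$. It then applies the Bhattacharyya bound to each pair and evaluates the resulting integral. Table 1 lists the steps of the three proofs.

**Table 1: Steps used by each proof.**

| | Original proof | Union-Bhattacharyya | This paper |
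|---|---|---|---|
| From the maximum to pairs | Maximum-minimums identity and Bonferroni inequality of order 2 | Union bound over pairwise decision regions | Eq. 1 |
| Intermediate quantity | Pairwise minimums | Two-class errors | None |
| Removing that quantity | Minimum $\leqslant$ geometric mean | Two-class Bhattacharyya bound | Not needed |
| Integration | Gaussian product | Gaussian product | Gaussian product (Eq. 2) |
| Error estimate | Bonferroni inequality of order 3, triple product, Pinsker's inequality | Not part of the argument | Slack in Eq. 1, triple product, derivative of $K$ |

Our proof streamlines the classical one and rests on the same fact, that the smaller of two numbers is at most their geometric mean. For the inequality alone, the saving over that route is modest: the two-class reduction and the two-class bound are replaced by one line. The saving over the original analysis is larger, since the same line also replaces both Bonferroni inequalities and the separate limit argument.

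## 6 Related Work

The view of QD as illumination is due to Mouret & Clune (2015). The Soft QD Score, its lower bound, and the form of the error terms $E_1$ and $E_2$ are due to Hedayatian & Nikolaidis (2025). We follow them in using the geometric mean of three lights and in splitting $|u_i^2-u_j^2|$ into a quality part and a distance part. Their proof of the Bonferroni inequalities orders the lights at each point, while we need only the brightest. Lin et al. (2026) quote the lower bound and develop other objectives through multi-objective optimization.

Inner products of square roots of densities go back to Bhattacharyya (1943). Their use in bounding error probabilities and their value for Gaussians are classical (Kailath, 1967). Multi-class bounds of this type were studied by Lainiotis (1969) and Hellman & Raviv (1970), and Sekeh et al. (2018, Eq. 8) record the reduction to two-class errors. The inequality also has a quantum version, due to Barnum & Knill (2002), which Audenaert & Mosonyi (2014, Eq. 8) state with the constant used here. None of these results is assumed in our proofs.

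## 7 Conclusion

We derived the Soft QD lower bound from a pointwise inequality between amplitudes and a single integral, and obtained its error estimate and limiting behavior along the way. The inequality itself is not new, and the new proof leaves its main limitation in place. For $N$ coincident solutions of quality $1$, the score is $Z$ while the bound is $Z\big(N-\binom N2\big)$. Eq. 3 traces this loss to the pairs that do not contain the brightest solution. Whether discounting such pairs improves optimization is a question for future experiments.

## A Bounding the Soft QD Score

### A.1 Proof of the Lower Bound

**Theorem 1** (restated). *Every population satisfies $S(\boldsymbol\theta)\geqslant Z\big[\sum_nf_n-\sum_{i<j}w_{ij}\big]$.*

*Proof.* Fix $\mathbf b$, and let $u_m$ be a largest amplitude there, so that $u_m^2=v_{\boldsymbol\theta}$. Since amplitudes are non-negative,

$$
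\sum_nu_n^2\;\leqslant\;u_m\sum_nu_n\;\leqslant\;v_{\boldsymbol\theta}+\sum_{i<j}u_iu_j. \tag{1}
$$

For all $i$ and $j$, equal or not, the parallelogram law $\|\mathbf b-\mathbf b_i\|^2+\|\mathbf b-\mathbf b_j\|^2=2\big\|\mathbf b-\frac{\mathbf b_i+\mathbf b_j}2\big\|^2+\frac12r_{ij}^2$ gives

$$
\int u_iu_j=w_{ij}\int K\Big(\mathbf b-\frac{\mathbf b_i+\mathbf b_j}2\Big)\,\mathrm d\mathbf b=Zw_{ij}. \tag{2}
$$

The two ends of Eq. 1 do not involve $m$. Integrating them yields $Z\sum_nf_n\leqslant S(\boldsymbol\theta)+Z\sum_{i<j}w_{ij}$. $\square$

### A.2 Proof of the Error Estimate

**Theorem 2** (restated). *Every population satisfies $0\leqslant S-\tilde S\leqslant\min\big\{Z\sum_{i<j}w_{ij},\,E_1+\frac12E_2\big\}$.*

*Proof.* Non-negativity is Theorem 1. Integrating $v_{\boldsymbol\theta}\leqslant\sum_nu_n^2$ gives $S\leqslant Z\sum_nf_n$, which is the first upper bound.

By Eq. 2, $S-\tilde S=\int\Delta$, where $\Delta$ is the right end of Eq. 1 minus its left end. With $m$ chosen as before,

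$$
\Delta=\sum_{\substack{i<j\\ i,j\ne m}}u_iu_j+\sum_{n\ne m}u_n(u_m-u_n). \tag{3}
$$

Because $u_m$ is largest, $u_iu_j\leqslant(u_iu_ju_m)^{2/3}$ and $u_n(u_m-u_n)\leqslant\frac12(u_m^2-u_n^2)$. Each triple $\{i,j,m\}$ and each pair $\{n,m\}$ arises only once, so

$$
\Delta\leqslant\sum_{i<j<k}(u_iu_ju_k)^{2/3}+\frac12\sum_{i<j}|u_i^2-u_j^2|. \tag{4}
$$

It remains to integrate the two sums.

**The Triple Term:** Let $\mathbf c=\frac13(\mathbf b_i+\mathbf b_j+\mathbf b_k)$ and $D=r_{ij}^2+r_{jk}^2+r_{ik}^2$. Then $\sum_{n\in\{i,j,k\}}\|\mathbf b-\mathbf b_n\|^2=3\|\mathbf b-\mathbf c\|^2+\frac13D$, and hence

$$
(u_iu_ju_k)^{2/3}=(f_if_jf_k)^{1/3}\,e^{-D/(18\sigma^2)}\,K(\mathbf b-\mathbf c).
$$

The first sum in Eq. 4 therefore integrates to $E_1$.

**The Pair Term:** For a unit vector $\mathbf e$,

$$
\int|\partial_{\mathbf e}K|=\frac1{\sigma^2}\int|\mathbf x\cdot\mathbf e|\,K(\mathbf x)\,\mathrm d\mathbf x=\sqrt{\frac2\pi}\,\frac Z\sigma\leqslant\frac Z\sigma .
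$$

Integrating this derivative along the segment from $\mathbf b_i$ to $\mathbf b_j$ gives $\int|K(\mathbf b-\mathbf b_i)-K(\mathbf b-\mathbf b_j)|\,\mathrm d\mathbf b\leqslant Zr_{ij}/\sigma$. Label the pair so that $f_j\leqslant f_i$. Then

$$
|u_i^2-u_j^2|\leqslant(f_i-f_j)K(\mathbf b-\mathbf b_i)+f_j\,|K(\mathbf b-\mathbf b_i)-K(\mathbf b-\mathbf b_j)|,
$$

and the right side has integral at most $Z(f_i-f_j+f_jr_{ij}/\sigma)$. The second term of Eq. 4 therefore contributes at most $\frac12E_2$. $\square$

## B Further Properties of the Score

For completeness, we prove the other properties established by Hedayatian & Nikolaidis (2025). The argument for the first two is theirs. We set $v_\varnothing=0$.

**Theorem 3.** *The Soft QD Score has the following properties.*

**Monotonicity.** *Adding a solution, or raising a quality while keeping its descriptor fixed, does not decrease $S$.*

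**Submodularity.** *If $U\subseteq V$ and $\theta'\notin V$, then $S(U\cup\{\theta'\})-S(U)\geqslant S(V\cup\{\theta'\})-S(V)$.*

**Limiting Equivalence.** *If $r_{ij}\geqslant r>0$ for all $i\ne j$, then*

$$
0\leqslant\sum_nf_n-\frac{S(\boldsymbol\theta)}Z\leqslant\frac{N-1}2\,e^{-r^2/(8\sigma^2)}\sum_nf_n .
$$

*In particular, as $\sigma\to0$, $S/Z$ tends to the QD Score of any archive that puts the solutions in different cells.*

*Proof.* If $\theta'$ has quality $f'$ and descriptor $\mathbf b'$, then

$$
S(U\cup\{\theta'\})-S(U)=\int\max\big(0,\;f'K(\mathbf b-\mathbf b')-v_U(\mathbf b)\big)\,\mathrm d\mathbf b .
$$

The integrand is non-negative, non-decreasing in $f'$, and non-increasing in $U$. This proves the first two properties.

For the third, Theorem 1 and $S\leqslant Z\sum_nf_n$ give $0\leqslant\sum_nf_n-S/Z\leqslant\sum_{i<j}w_{ij}$. Now sum $w_{ij}\leqslant\frac12(f_i+f_j)\,e^{-r^2/(8\sigma^2)}$ over all pairs. $\square$
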